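\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Universal consistency of copula martingale posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gaussian copula update gives a recursive density estimate and, through predictive resampling, a martingale posterior. Its consistency theory asks that the initial guess dominate the true density, and that the weights be smaller than those used in practice. We show that both requirements disappear when the bandwidth is allowed to shrink. For any weights of order $1/n$ and any bandwidth of order $n^{-b}$ with $0<b<1$, the predictive density is almost surely Hellinger consistent at every density, and so is the martingale posterior. No tail, Kullback--Leibler or smoothness condition is needed. If the sampling law has no density, the predictive recovers its absolutely continuous part and attains the smallest possible total variation error in the limit. For $b\ge1$ it converges for no data sequence. The results hold in any dimension when the update is run along a space-filling order.

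\medskip\noindent Keywords: Copula; Density estimation; Martingale posterior; Universal consistency
\end{abstract}

\section{Introduction}

A martingale posterior \citep{FHW} is obtained by imputing the unobserved part of a population from a sequence of predictive distributions. It is centred at the predictive density $p_n$ computed from the data, so it can only be trusted if $p_n$ learns the sampling distribution. The standard nonparametric choice of $p_n$ is the copula recursion of \citet{HMW}, which is specified by an initial density $p_0$, weights $\alpha_n$ and a correlation $\rho$.

The main consistency result for this recursion is Theorem 7 of \citet{FHW}. For fixed $\rho$ and i.i.d.\ data from a density $f_0$, it asserts almost sure Hellinger consistency provided that
\[
\sup f_0/p_0<\infty,\qquad \alpha_n=a(n+1)^{-1}\ \text{ with }\ a<2/5 .
\]
Both conditions are restrictive. The second excludes the weights $\alpha_n=(2-1/n)/(n+1)$ that the same paper recommends. With the default normal $p_0$, the first excludes every unbounded density and every density with heavier than Gaussian tails. The difficulty lies in the method of proof, which tracks the Kullback--Leibler divergence $\int f_0\log(f_0/p_n)$. For Cauchy data and a normal $p_0$, this divergence is infinite for every $n$.

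In this paper we remove all conditions on the sampling distribution, and we admit all weights of order $1/n$. We let the bandwidth $\sqrt{1-\rho_n^2}$ be of order $n^{-b}$, where $b>0$ may be arbitrarily small, and obtain a dichotomy. If $b<1$, then $p_n$ and the whole martingale posterior are strongly consistent at every density. If $b\ge1$, then $p_n$ is consistent at none. The positive result is a consequence of a pointwise convergence theorem which holds for every probability law.

We should be plain about the scope. The bandwidth has to shrink, and in dimension $d\ge2$ we use a single copula along an ordering of $\mathbb R^d$ in place of the product of conditional copulas in \citet{FHW}. Our theorem therefore does not contain their fixed-bandwidth statement as a special case.

The proof has two parts. A truncated log-likelihood, combined with a bound on the variation of $\log p_n$, shows that $p_n$ comes close to $f_0$ infinitely often. A local energy estimate then shows that, at a typical point, $p_n$ stays close once it is close. The second part does the work that is usually done by a Kullback--Leibler supermartingale.

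Section \ref{sec:update} defines the recursion and reviews related work. Section \ref{sec:theory} states the results, and Section \ref{sec:discussion} lists what remains open.

\section{Recursive predictives with a shrinking bandwidth}\label{sec:update}

\subsection{Univariate case}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The Gaussian copula density with correlation $\rho$ and bandwidth $\sigma=\sqrt{1-\rho^2}$ is
\begin{equation}\label{eq:copula}
c_\rho(u,v)=\frac{\phi\{(z-\rho w)/\sigma\}}{\sigma\,\phi(z)},\qquad z=\Phi^{-1}(u),\quad w=\Phi^{-1}(v).
\end{equation}
It is symmetric, and $c_\rho(\cdot,v)$ is the density of $\Phi(\rho w+\sigma\xi)$ for a standard normal $\xi$. Starting from an everywhere positive density $p_0$, we set
\begin{equation}\label{eq:update}
p_n(y)=\left[1-\alpha_n+\alpha_n\,c_{\rho_n}\{P_{n-1}(y),P_{n-1}(Y_n)\}\right]p_{n-1}(y).
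\end{equation}
Here $P_n$ denotes both the distribution function and the measure with density $p_n$. We write $\sigma_n=\sqrt{1-\rho_n^2}$.

\begin{assumption}\label{as:schedule}
The weights $\alpha_n\in(0,1)$ are deterministic, and $\rho_n\in(0,1)$ is a measurable function of $Y_{1:n-1}$. For some constants $b>0$ and $A<\infty$, and all $n$,
\[
A^{-1}\le n\alpha_n\le A,\qquad A^{-1}\le n^b\sigma_n\le A,\qquad \rho_n\ge A^{-1}.
\]
\end{assumption}

The assumption concerns only quantities that the statistician chooses. The basic example is $\alpha_n=(2-1/n)/(n+1)$ with $\sigma_n=\sigma_1n^{-b}$. The constant in the bandwidth may also be tuned online within a fixed range.

\subsection{Multivariate case}

Let $p_0$ be a positive density on $\mathbb R^d$. Let $\Psi:\mathbb R^d\to(0,1)$ be an injective Borel map which sends $P_0$ to the uniform distribution. If $p_0$ is a product density, such a map is obtained by applying the marginal distribution functions and interleaving the binary digits of the results. Writing $Q_n(y)=P_n\{y':\Psi(y')\le\Psi(y)\}$, we update by
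\begin{equation}\label{eq:mvupdate}
p_n(y)=\left[1-\alpha_n+\alpha_n\,c_{\rho_n}\{Q_{n-1}(y),Q_{n-1}(Y_n)\}\right]p_{n-1}(y).
\end{equation}
For $d=1$ and $\Psi=P_0$ this is \eqref{eq:update}. In general it is computed by running \eqref{eq:update} on the numbers $\Psi(Y_n)$. The map $\Psi$ need not preserve smoothness, but our results use none.

Given $Y_{1:n}$, predictive resampling draws $Y_N\sim P_{N-1}$ for $N>n$ and continues the update with the same schedule. Since $\int c_\rho(u,v)\,dv=1$, the sequence $p_N(y)$ is then a martingale, and the imputed data are conditionally identically distributed in the sense of \citet{BPR}. The martingale posterior $\Pi_\infty(\cdot\mid Y_{1:n})$ is the law of the limit $P_\infty$ of $P_N$.

\subsection{Related work}\label{sec:related}

\citet{HMW} stated Kullback--Leibler consistency for fixed $\rho$, under a moment condition linking $f_0$ to $p_0$ and for small weights. Following \citet{MT}, they studied the increments of the expected log-likelihood, and they found the representation of $c_\rho$ as a positive definite kernel. We use both ideas. \citet{FHW} observed that the last step of that argument is unverified, and proposed their Theorem 7 instead.

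The proof of that theorem also has a gap. It shows that
\[
T(g_n)=\iint c_\rho(u,v)\,g_n(u)\,g_n(v)\,du\,dv-1
\]
has lower limit zero, where $g_n$ is the density of $P_n(Y)$ for $Y\sim f_0$. Lemma 7 in their Appendix D.6 then applies the inequality $T\ge0$ to $\liminf_ng_n$, which need not integrate to one. The densities $g_n(u)=1+\frac12\sin(2\pi nu)$ satisfy $T(g_n)\to0$ while staying at a fixed Hellinger distance from the uniform. This does not refute the theorem, but it shows that oscillations of $p_n$ must be ruled out. We do so directly and do not use either earlier theorem. The general principle that weak convergence and control of oscillation give $L_1$ convergence is discussed by \citet{Walker} and \citet{MM}.

A bandwidth tending to zero is used by \citet{FY} in a different recursion, for quantile functions. They prove posterior consistency in the Wasserstein distance when the true quantile function is Lipschitz. \citet{GLPR} study total variation convergence of copula predictives when the data are generated by the predictives themselves. The model for our results is the theorem of \citet{Devroye}, that a kernel density estimate is $L_1$ consistent either at all densities or at none. That estimate is linear in the empirical measure, whereas the kernel in \eqref{eq:update} is deformed by all previous observations. Finally, splitting a convergence proof into recurrence and local stability is a classical device in stochastic approximation \citep{KY}.

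\section{Theory}\label{sec:theory}

We write $d_{TV}(P,F)=\sup_B|P(B)-F(B)|$ and $H^2(p,f)=1-\int\sqrt{pf}$. The proofs are in Appendix \ref{app:proofs}.

\subsection{Frequentist consistency at every sampling law}

Let $F_0$ be any probability law on $\mathbb R^d$. Write $f_0$ for the density of its absolutely continuous part and $F_s$ for its singular part. Our main result is the following.

\begin{theorem}\label{th:main}
Let $Y_1,Y_2,\ldots$ be i.i.d.\ from $F_0$, and let $p_n$ follow \eqref{eq:mvupdate} under Assumption \ref{as:schedule} with $0<b<1$. Then, almost surely,
\begin{enumerate}
\item[(a)] $p_n(y)\to f_0(y)$ for Lebesgue-almost every $y$ with $f_0(y)>0$;
\item[(b)] $d_{TV}(P_n,F_0)\to F_s(\mathbb R^d)$.
\end{enumerate}
In particular, for every probability density $f_0$,
\[
\int|p_n-f_0|\to0\quad\text{and}\quad H^2(p_n,f_0)\to0\quad\text{a.s.}
\]
\end{theorem}

The limit in (b) is optimal, since no distribution with a density is closer to $F_0$ than $F_s(\mathbb R^d)$. Part (a) says that contamination by atoms, or by any other singular law, has no lasting effect on the estimate of the regular part.

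The theorem follows from three propositions. By Appendix \ref{app:reduction} it is enough to treat \eqref{eq:update} on $(0,1)$ with $p_0\equiv1$, and we state them in that setting, with $0<b<1$. We write $\Leb$ for Lebesgue measure, $|I|$ for the length of an interval and $|\mu|$ for the variation of a signed measure.

\begin{proposition}\label{pr:weak}
If $I\subset(0,1)$ is a nondegenerate compact interval with $F_0(I)>0$, then $\liminf_nP_n(I)>0$ almost surely. Moreover, $P_n\to F_0$ weakly almost surely.
\end{proposition}

The second proposition gives closeness in a strong sense, but only along a subsequence.

\begin{proposition}\label{pr:recurrence}
For every $\eta>0$ there is a finite union $J$ of compact intervals such that $\int_{J^c}f_0\le\eta$, and $E\{|P_m-F_0|(J)\}\le\eta$ for infinitely many $m$.
\end{proposition}

For the third, we restart the recursion at time $m$ in the coordinate $x=P_m(y)$, in which the current predictive is uniform. An interval is \emph{anchored} at $x_0$ if it is a subset of $(0,1)$ of the form $[x_0,y)$ or $(y,x_0]$.

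\begin{proposition}\label{pr:stability}
For $M\ge2$ and $\epsilon>0$ there are $\eta>0$ and $m_0$, depending only on $M,\epsilon,A,b$ and the weights, with the following property. Let $m\ge m_0$, and run \eqref{eq:update} for $n>m$ from $p_m\equiv1$, with i.i.d.\ data from a law $F$ on $(0,1)$. Suppose that $x_0\in[1/M,1-1/M]$, and that every interval $I$ anchored at $x_0$ satisfies
\begin{equation}\label{eq:hyp}
|I|/M\le F(I)\le M|I|,\qquad\text{and}\qquad |F-\Leb|(I)\le\eta|I|\ \text{ if }|I|\le m^{-b/2}.
\end{equation}
Then $\Pr\{\sup_{n\ge m}|\log p_n(x_0)|>\epsilon\}\le\epsilon$.
\end{proposition}

Condition \eqref{eq:hyp} involves only averages, so it allows $F$ to have arbitrarily tall spikes and even atoms. By the Hardy--Littlewood maximal inequality, it holds at most points at the times given by Proposition \ref{pr:recurrence}.

\subsection{Consistency of the martingale posterior}

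Theorem \ref{th:main} concerns the posterior mean. \citet{FHW} ask whether the posterior itself concentrates in weak neighbourhoods of $F_0$. With a shrinking bandwidth it concentrates in total variation neighbourhoods, at every density.

\begin{theorem}\label{th:posterior}
Under the conditions of Theorem \ref{th:main}, the resampled densities $p_N$ converge in $L_1$ to a density $p_\infty$ almost surely. For every $\epsilon>0$,
\[
\Pi_\infty\left\{d_{TV}(P_\infty,F_0)>F_s(\mathbb R^d)+\epsilon\mid Y_{1:n}\right\}\to0\quad\text{a.s.}
\]
\end{theorem}

\subsection{The range of bandwidths}

The upper limit on $b$ cannot be relaxed, however regular the sampling law is.

\begin{theorem}\label{th:sharp}
Under Assumption \ref{as:schedule} with $b\ge1$, there is no data sequence for which $p_n$ converges in $L_1$.
\end{theorem}

Thus, for $b>0$, consistency at one density is equivalent to consistency at all densities. Both are equivalent to $n\sigma_n\to\infty$, the condition familiar from univariate kernel estimation.

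\section{Discussion}\label{sec:discussion}

With a polynomially shrinking bandwidth, the copula martingale posterior needs no counterpart to the Kullback--Leibler property of a prior. Positivity of $p_0$ is enough, and the weights recommended for uncertainty quantification can also be used for estimation. Averaging $p_n$ over permutations chosen independently of the data retains $L_1$ consistency in mean, by convexity of the norm.

Two questions are not settled here. The first is Hellinger consistency at a fixed bandwidth, in view of Section \ref{sec:related}. We use $b>0$ to make old oscillations of $\log p_n$ negligible at the current scale, and this mechanism is absent when $b=0$. The second is universal consistency of the product update of \citet{FHW} for $d\ge2$. Our argument uses the invariance of the variation of a function under monotone changes of variable, and this fails for the triangular maps generated by that update.

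\appendix

\section{Notation and preliminary facts}

\subsection{Reduction to the unit interval}\label{app:reduction}

By the Lusin--Souslin theorem, $\Psi$ is a Borel isomorphism onto a Borel set, which has full measure in $(0,1)$. Since $p_0>0$, a Borel set is Lebesgue-null if and only if its image is. By induction $p_n=(\tilde p_n\circ\Psi)\,p_0$, where $\tilde p_n$ is produced by \eqref{eq:update} from the uniform density and the data $\Psi(Y_i)$. The law of these data has absolutely continuous part $(f_0/p_0)\circ\Psi^{-1}$ and singular part $F_s\circ\Psi^{-1}$.

We therefore work on $(0,1)$ with $p_0\equiv1$, so that each $p_n$ is smooth and positive. The same argument, conditionally on $Y_{1:m}$, shows that $p_n/p_m$ as a function of $x=P_m(y)$ follows \eqref{eq:update} for $n>m$ from the uniform density.

Let $\mathcal F_n=\sigma(Y_{1:n})$, and write
\[
s_n=n^{-b},\qquad \ell_n=\log p_n,\qquad k_n(x,y)=c_{\rho_n}\{P_{n-1}(x),P_{n-1}(y)\}.
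\]
The kernel $k_n$ is $\mathcal F_{n-1}$-measurable, and $k_n'$ denotes its derivative in the first argument. The letters $C$ and $\kappa$ denote large and small positive constants which may change from line to line. They may always depend on $A$, $b$ and the weights. Since $c_\rho\ge0$ and $-\log(1-\alpha_i)\le C\log(1+1/i)$,
\begin{equation}\label{eq:lower}
\frac{p_n}{p_j}\ge\prod_{i=j+1}^n(1-\alpha_i)\ge\left(\frac{j+1}{n+1}\right)^{C},\qquad j\le n.
\end{equation}

\subsection{The Gaussian copula}

\begin{lemma}\label{le:kernel}
Let $\rho=\rho_n$, $\sigma=\sigma_n$ and $\chi=\phi\circ\Phi^{-1}$.
\begin{enumerate}
\item[(a)] $c_\rho(u,v)=\int_0^1c_{\sqrt\rho}(u,t)\,c_{\sqrt\rho}(v,t)\,dt$. In particular, $c_\rho$ is a positive semidefinite kernel.
\item[(b)] For $u\in[\tau,1-\tau]$ and $v\in(0,1)$, both $c=c_\rho$ and $c=c_{\sqrt\rho}$ satisfy
\[
c(u,v)+\sigma|\partial_uc(u,v)|\le C_\tau\,\sigma^{-1}e^{-|u-v|/\sigma}.
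\]
\item[(c)] $\chi(u)\,\partial_uc_\rho(u,v)=-\rho\,\partial_v\{\chi(v)c_\rho(u,v)\}$.
\item[(d)] If an interval $I\subset(0,1)$ contains $v$ and a point $u_0$ with $\sigma|\Phi^{-1}(u_0)|\le1$, then
\[
\int_Ic_\rho(u,v)\,du\ge\phi(2)\min(1,|I|/\sigma).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the representation of \citet{HMW}: two Gaussian autoregressive steps with correlation $\sqrt\rho$ make one step with correlation $\rho$.

For (b), put $t=(z-\rho w)/\sigma$ in \eqref{eq:copula}. For $c=c_\rho$ the left side is at most $C_\tau\sigma^{-1}(1+|t|)\phi(t)\le C_\tau\sigma^{-1}e^{-|t|/\rho}$. Also $|t|\ge\rho|u-v|/\sigma-|z|$, because $|z-w|\ge|u-v|$ and $1-\rho\le\sigma^2$. The bound for $c_{\sqrt\rho}$ follows since its bandwidth lies in $[\sigma/\sqrt2,\sigma]$.

For (c), symmetry gives $\phi(w)c_\rho(u,v)=\sigma^{-1}\phi\{(w-\rho z)/\sigma\}$. The $z$-derivative of this function is $-\rho$ times its $w$-derivative.

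For (d), let $z_0=\Phi^{-1}(u_0)$. The interval $\Phi^{-1}(I)$ has length at least $|I|$. It contains $(1-\rho)z_0+\rho w$, which is within $\sigma$ of $\rho w$. It therefore contains an interval of length $\min(\sigma,|I|)$ on which the $N(\rho w,\sigma^2)$ density is at least $\phi(2)/\sigma$.
\end{proof}

\subsection{Three inequalities}

First, square-integrable martingale differences $\zeta_j$ satisfy
\begin{equation}\label{eq:BG}
E\Big|\sum_j\zeta_j\Big|\le C\,E\Big[\Big\{\sum_jE(\zeta_j^2\mid\mathcal F_{j-1})\Big\}^{1/2}\Big]
\end{equation}
with an absolute constant \citep{BG}. Second, finite Borel measures $\mu,\nu$ on $(0,1)$ satisfy the maximal inequality
\begin{equation}\label{eq:HL}
\mu\{x:\nu(I)>t\mu(I)\text{ for some open interval }I\ni x\}\le2\nu\{(0,1)\}/t .
\end{equation}
This holds because a finite cover by intervals has a subcover with overlap at most two. Outside the exceptional set, $\nu(I)\le t\mu(I)$ extends to anchored intervals by taking limits. Third, suppose that real numbers satisfy $a_m\le\beta$ and $a_j\le\max(a_{j-1},\beta)+\zeta_j$ for $m<j\le n$. Summing from the last $j<n$ with $a_j\le\beta$ gives
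\begin{equation}\label{eq:barrier}
a_n\le\beta+2\max_{m<j\le n}\Big|\sum_{i=m+1}^j\zeta_i\Big| .
\end{equation}

\section{Proofs}\label{app:proofs}

\subsection{Proposition \ref{pr:weak}}

Constants in this proof may depend on $I$ and $F_0$. By \eqref{eq:lower}, $\Phi^{-1}\{P_{j-1}(y)\}=O(\sqrt{\log j})$ for each fixed $y$. Lemma \ref{le:kernel}(d) thus gives, for all large $j$,
\begin{equation}\label{eq:hit}
P_j(I)\ge(1-\alpha_j)P_{j-1}(I)+\phi(2)\,\alpha_j\min\{1,P_{j-1}(I)/\sigma_j\}\,\one(Y_j\in I).
\end{equation}
Almost surely, for all large $n$, at least $nF_0(I)/2$ indices $j\in(n,2n]$ have $Y_j\in I$. Suppose that $P_{j-1}(I)<\sigma_j$ throughout $(n,2n]$. Then \eqref{eq:lower} and \eqref{eq:hit} give
\[
P_{2n}(I)\ge n^{-C}(1+\kappa n^{b-1})^{nF_0(I)/2},
\]
which exceeds one for large $n$. So $P_{j-1}(I)\ge\sigma_j$ for some $j\in(n,2n]$. By \eqref{eq:lower}, $P_{j-1}(I)\ge\kappa\sigma_j$ throughout $(2n,4n]$. Applying \eqref{eq:hit} on this block gives $P_{4n}(I)\ge\kappa$, and \eqref{eq:lower} fills in the remaining indices. This proves the first claim.

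Now fix $y$ and $0<\epsilon<F_0(y-)$. Let $y'$ be the smallest point with $F_0(y')\ge F_0(y-)-\epsilon$. Then $0<y'<y$ and $F_0([y',y])\ge\epsilon$, so $\liminf_nP_n([y',y])>0$. If $Y_j\le y'$, the density $k_j(\cdot,Y_j)p_{j-1}$ gives $(0,y]$ mass at least
\[
\Phi\left[\frac{\Phi^{-1}\{P_{j-1}(y)\}-\rho_j\Phi^{-1}\{P_{j-1}(y')\}}{\sigma_j}\right],
\]
and this tends to one. Hence, eventually,
\[
P_j(y)\ge(1-\alpha_j)P_{j-1}(y)+(1-\epsilon)\,\alpha_j\one(Y_j\le y').
\]
The Robbins--Monro averages $a_j=(1-\alpha_j)a_{j-1}+\alpha_j\one(Y_j\le y')$ converge almost surely to $F_0(y')$, and $\prod_j(1-\alpha_j)=0$. So $\liminf_nP_n(y)\ge(1-\epsilon)F_0(y')$. Letting $\epsilon\to0$ gives $\liminf_nP_n(y)\ge F_0(y-)$. Reflecting the unit interval gives $\limsup_nP_n(y)\le F_0(y)$. These bounds at all rational $y$ imply weak convergence. \qed

\subsection{Proposition \ref{pr:recurrence}}

We may assume $\int f_0>0$ and $\eta<1$. Choose $y_1<y_2$, not atoms of $F_0$, such that $\int_0^{y_1}f_0$ and $\int_{y_2}^1f_0$ both lie in $(0,\eta/4]$. By Proposition \ref{pr:weak} there is $\tau>0$ such that, almost surely, the events
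\[
G_n=\{\tau\le P_{n-1}(y_1),\ P_{n-1}(y_2)\le1-\tau\}\in\mathcal F_{n-1}
\]
hold for all large $n$. Let $0<\epsilon<\eta/2$. Constants $C$ may depend on $\tau$ but not on $\epsilon$.

Up to mass $\epsilon$, the measure $F_s$ is carried by a compact null set. Cover this set by finitely many open intervals of small total length and remove them. We obtain a finite union $J\subset[y_1,y_2]$ of compact intervals, whose endpoints are not atoms, with
\[
\int_{J^c}f_0\le\eta,\qquad F_s(J)\le\epsilon .
\]
Choose $B$ with $\int(f_0-B)_+\le\epsilon$, and let $\nu$ have density $\one_J\min(f_0,B)$. Then $\nu\le F_0$ and $(F_0-\nu)(J)\le2\epsilon$. Let $J_n=\{P_{n-1}(y):y\in J\}$. For a measure $\mu$, define
\[
S_n\mu(t)=\int c_{\sqrt{\rho_n}}\{P_{n-1}(y),t\}\,\mu(dy),\qquad\text{and put}\quad D_n=\int_{J_n}|S_nF_0-1| .
\]
For a real sequence, write $\av(x_n)=\limsup_N\sum_{n\le N}\alpha_nx_n/\sum_{n\le N}\alpha_n$.

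\paragraph{Step 1: the boundary of $J$ is negligible.}
Let $Y\sim F_0$ and $\xi\sim N(0,1)$ be independent of each other and of the data. Put
\[
U_n=P_{n-1}(Y),\qquad \tilde U_n=\Phi\{\sqrt{\rho_n}\,\Phi^{-1}(U_n)+\sqrt{1-\rho_n}\,\xi\}.
\]
Given the data, $\tilde U_n$ has density $S_nF_0$. Since $|\Phi(\sqrt\rho z)-\Phi(z)|\le(1-\sqrt\rho)|z|\phi(\sqrt\rho z)$,
\begin{equation}\label{eq:move}
|\tilde U_n-U_n|\le Cs_n(1+|\xi|).
\end{equation}
Almost surely, the closed interval between $Y$ and any endpoint of $J$ is nondegenerate and has positive $F_0$-mass. Proposition \ref{pr:weak} and Fubini's theorem give $\liminf_n\dist(U_n,\partial J_n)>0$ almost surely. By \eqref{eq:move}, the same holds for $\tilde U_n$, and eventually $\tilde U_n\in J_n$ if and only if $Y\in J$. Integrating over $(Y,\xi)$, we get for each fixed $\mu\le F_0$
\begin{equation}\label{eq:leak}
\int_{J_n}S_n\mu\to\mu(J),\qquad \int_{J_n^c}e^{-\dist(t,J_n)/\sigma_n}\{S_nF_0(t)+1\}\,dt\to0 .
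\end{equation}
These limits hold almost surely and, by boundedness, in mean.

\paragraph{Step 2: a truncated log-likelihood.}
Let $L_n=\int\ell_n\,d\nu$. It is bounded below for each $n$ by \eqref{eq:lower}, and $L_n\le\int p_n\,d\nu\le B$. On $G_n$, Lemma \ref{le:kernel}(b) gives $\alpha_nk_n(y,\cdot)\le Cn^{b-1}$ for $y\in J$. Since $1-\alpha+\alpha k\ge(1-\alpha)(1+\alpha k)$ and $\nu\le F_0$, for large $n$ we have
\[
E(L_n-L_{n-1}\mid\mathcal F_{n-1})\ge\nu(J)\log(1-\alpha_n)+(1-Cn^{b-1})\,\alpha_n\one_{G_n}\iint k_n\,d\nu\,d\nu .
\]
Put $e_n=\int_{J_n}|S_n\nu-1|\le2$. By Lemma \ref{le:kernel}(a) and the Cauchy--Schwarz inequality,
\[
\iint k_n\,d\nu\,d\nu\ge\int_{J_n}(S_n\nu)^2\ge e_n^2+2\int_{J_n}S_n\nu-P_{n-1}(J).
\]
The right side is bounded, and $P_{n-1}(J)\to F_0(J)\le\nu(J)+2\epsilon$. Using \eqref{eq:leak} and $\Pr(G_n)\to1$, we obtain
\[
E(L_n-L_{n-1})\ge\alpha_n\{Ee_n^2-2\epsilon-o(1)\}.
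\]
As $EL_n\le B$ and $\sum\alpha_n=\infty$, it follows that $\av(Ee_n^2)\le2\epsilon$. By \eqref{eq:leak} with $\mu=F_0-\nu$, we have $ED_n\le Ee_n+2\epsilon+o(1)$. Hence
\begin{equation}\label{eq:D}
\av(ED_n)\le C\sqrt\epsilon .
\end{equation}

\paragraph{Step 3: the variation of $\ell_n$.}
Let $h_j(y)=\int k_j(y,y')F_0(dy')$. For $y\in J$, write
\[
\one_{G_j}(\ell_j'-\ell_{j-1}')(y)=\frac{\one_{G_j}\alpha_jk_j'(y,Y_j)}{1-\alpha_j+\alpha_jk_j(y,Y_j)}=\one_{G_j}\alpha_jh_j'(y)+\zeta_j(y)+r_j(y),
\]
where $\zeta_j(y)=\one_{G_j}\alpha_j\{k_j'(y,Y_j)-h_j'(y)\}$ and $r_j$ is the remainder. We bound the three terms in $L_1(J)$, using Lemma \ref{le:kernel}(b) and the substitution $u=P_{j-1}(y)$.

On $G_j$ we have $\int_J|k_j'(y,Y_j)|\,dy\le C/s_j$. So $\int_J|r_j|\le Cj^{b-1}\alpha_j/s_j$, and these terms sum over $j<n$ to $o(n^b)$.

For the drift, Lemma \ref{le:kernel}(a) and $\int\partial_uc_{\sqrt\rho}(u,t)\,dt=0$ give
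\[
h_j'(y)=p_{j-1}(y)\int\partial_uc_{\sqrt{\rho_j}}\{P_{j-1}(y),t\}\,\{S_jF_0(t)-1\}\,dt .
\]
Therefore, by \eqref{eq:leak},
\[
E\Big(\one_{G_j}\int_J|h_j'|\Big)\le\frac C{s_j}E\int e^{-\dist(t,J_j)/\sigma_j}|S_jF_0(t)-1|\,dt\le\frac C{s_j}\{ED_j+o(1)\}.
\]

For the martingale term, $E\{\zeta_j(y)^2\mid\mathcal F_{j-1}\}\le C\alpha_j^2s_j^{-3}p_{j-1}(y)w_j(y)$, where
\[
w_j(y)=\frac{p_{j-1}(y)}{\sigma_j}\int e^{-|P_{j-1}(y)-P_{j-1}(y')|/\sigma_j}F_0(dy'),\qquad\int w_j\le2 .
\]
Consider a block of indices contained in $[i,2i)$. On it $p_{j-1}\le Cp_{2i}$ by \eqref{eq:lower}. Inequality \eqref{eq:BG}, followed by Cauchy--Schwarz in $y$, gives
\[
E\int_J\Big|\sum_j\zeta_j\Big|\le C\,E\int p_{2i}^{1/2}\Big(\sum_j\alpha_j^2s_j^{-3}w_j\Big)^{1/2}\le C\,i^b\,i^{-(1-b)/2}.
\]
Summing over dyadic blocks, the martingale terms with $j<n$ also contribute $o(n^b)$.

Let $V_n=\min\{1,s_n\int_J|\ell_{n-1}'|\}$. Only finitely many $G_j$ fail, and each such step adds a finite amount to $\int_J|\ell_{n-1}'|$. By bounded convergence, these steps contribute $o(1)$ to $EV_n$. We conclude that
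\[
EV_n\le C\sum_{j<n}\alpha_j(j/n)^bED_j+o(1).
\]
Since $\sum_{n>j}\alpha_n(j/n)^b\le C$, this and \eqref{eq:D} give
\begin{equation}\label{eq:V}
\av(EV_n)\le C\sqrt\epsilon .
\end{equation}

\paragraph{Step 4: a test function.}
Choose a positive $q\in C^1[0,1]$ with $\int|q-f_0|\le\epsilon$. Define
\[
\psi_n=\one_J\,\frac{q-p_{n-1}}{q+p_{n-1}}=\one_J\tanh\Big(\frac{\log q-\ell_{n-1}}2\Big),\qquad\bar\psi_n=\psi_n\circ P_{n-1}^{-1}.
\]
Both functions are bounded by one in absolute value. They have the same variation $v_n$, which is at most $\int_J|\ell_{n-1}'|$ plus a constant depending on $J$ and $q$. Writing $E^*$ and $\Pr^*$ for integration over $(Y,\xi)$ only,
\[
\int\psi_n\,d(F_0-P_{n-1})=E^*\{\bar\psi_n(U_n)-\bar\psi_n(\tilde U_n)\}+\int\bar\psi_n\,(S_nF_0-1).
\]
The last term is at most $D_n$. Let $K=\epsilon^{-1/4}$, and let $O_n(t)\le2$ be the oscillation of $\bar\psi_n$ within distance $Ks_n$ of $t$. Then $\int O_n\le2Ks_nv_n$, and the first term is at most
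\[
2\,{\Pr}^*(|U_n-\tilde U_n|>Ks_n)+{\Pr}^*(Y\in J,\ \tilde U_n\notin J_n)+\int_{J_n}O_n\,S_nF_0 .
\]
Here the last integral is at most $2D_n+\min(2,2Ks_nv_n)$. By Step 1,
\[
E\int\psi_n\,d(F_0-P_{n-1})\le C/K+3ED_n+2K\,EV_n+o(1).
\]
By \eqref{eq:D} and \eqref{eq:V}, the right side has lower limit at most $C\epsilon^{1/4}$. Finally, since $\int(q+p_{n-1})\le3$,
\[
\frac13\Big(\int_J|q-p_{n-1}|\Big)^2\le\int_J\frac{(q-p_{n-1})^2}{q+p_{n-1}}=\int\psi_n\,(q-p_{n-1})\le\int\psi_n\,d(F_0-P_{n-1})+2\epsilon .
\]
Also $|P_{n-1}-F_0|(J)\le\int_J|q-p_{n-1}|+2\epsilon$. Hence $\liminf_nE\{|P_n-F_0|(J)\}\le C\epsilon^{1/8}$, which is less than $\eta$ for small $\epsilon$. \qed

\subsection{Proposition \ref{pr:stability}}

The constants $C,\kappa,\kappa_0,\kappa_1$ and $\delta$ depend only on $M,A,b$ and the weights. We fix $\kappa_0\le e^{-1}$ in Step 5 and $\delta\le1$ in Step 2, and we may assume $\epsilon\le\delta$. We then choose, in this order, a small $\theta\le1/2$, a large $R$, a small $\eta$ and a large $m_0$. Constants $C_R$ may also depend on $R$. ``With high probability'' means with probability tending to one as $m\to\infty$, uniformly in $F$, $x_0$ and the rule for $\rho_n$.

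Define a shrinking window, a weight and an inner product by
\[
W_n=\{x:|x-x_0|\le Rs_n\},\qquad\omega_n(x)=e^{-\delta|x-x_0|/s_n},\qquad\langle f,g\rangle_n=s_n\int_{W_n}\omega_n^2fg .
\]
Let $\mathcal E_n=\|\ell_n'\|_n^2$, in the corresponding norm. Let $T$ be the first $n\ge m$ at which one of the following fails:
\begin{enumerate}
\item[(i)] $\mathcal E_n\le1$;
\item[(ii)] $|\ell_n|\le\epsilon$ on $W_n$;
\item[(iii)] $P_n(I)\ge\kappa_0|I|$ for every interval $I$ anchored at $x_0$.
\end{enumerate}
Then $T>m$ is a stopping time. Throughout, $n$ is a finite index with $m<n\le T$, so that (i)--(iii) hold at times $m,\ldots,n-1$. We show that, with high probability, they hold at every such $n$. This forces $T=\infty$, and (ii) then gives the proposition.

\paragraph{Step 1: the kernel is local.}
We first claim that $p_{n-1}(y)\ge\kappa$ when $|y-x_0|\le2Rs_n$. Put $j=\max(m,\lfloor2^{-1/b}n\rfloor)$, so that $j<n$. Either $p_j\equiv1$, or $y\in W_j$ and $p_j(y)\ge e^{-1}$. The claim follows from \eqref{eq:lower}.

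Next, for all $x\in W_n$ and $y\in(0,1)$,
\begin{equation}\label{eq:sep}
|P_{n-1}(x)-P_{n-1}(y)|\ge\kappa|x-y| .
\end{equation}
For $|y-x_0|\le2Rs_n$ this follows from the claim. Otherwise the left side is at least $\kappa Rs_n$ by the claim, and at least $\kappa_0|y-x_0|-eRs_n$ by (ii) and (iii). A convex combination of these two bounds gives \eqref{eq:sep}, because $|x-y|\le\frac32|y-x_0|$.

By (iii), $P_{n-1}(x_0)\in[\kappa_0/M,1-\kappa_0/M]$. By (ii), for large $m$, $P_{n-1}$ maps $W_n$ into $[\tau,1-\tau]$ with $\tau=\kappa_0/(2M)$. Lemma \ref{le:kernel}(b) now gives, for $x\in W_n$ and all $y$,
\begin{equation}\label{eq:local}
k_n(x,y)+s_n|k_n'(x,y)|\le C\lambda_n(x-y),\qquad\lambda_n(t)=s_n^{-1}e^{-\kappa_1|t|/s_n}.
\end{equation}
On $W_n$ we have $\lambda_n(x-y)\le e^{\kappa_1R}\lambda_n(x_0-y)$. Integrating \eqref{eq:hyp} over the level sets of $\lambda_n$,
\[
\int\lambda_n(x_0-y)\,|F-\Leb|(dy)\le\int_0^\infty2\kappa_1te^{-\kappa_1t}\{\eta+(M+1)\one(t>m^{b/2})\}\,dt .
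\]
So, given $R$, we can choose $\eta$ and $m_0$ such that for $x\in W_n$
\begin{equation}\label{eq:F}
\int\lambda_n(x-y)\,|F-\Leb|(dy)\le e^{-R},\qquad\int\lambda_n(x-y)\,F(dy)\le C .
\end{equation}
These two bounds are deterministic and hold for all $n>m$. We write $\gamma_n=\alpha_n/s_n$. Since $b<1$, we have $\gamma_n\to0$ and $\sum\alpha_n\gamma_n<\infty$.

\paragraph{Step 2: the energy stays small.}
Let $h_n(x)=\int k_n(x,y)F(dy)$ and $r=p_{n-1}/(\chi\circ P_{n-1})$. By (ii), for $x,y\in W_n$ and large $m$,
\[
|\log\{r(x)/r(y)\}|\le2\epsilon+CRs_n\le3\delta .
\]
Lemma \ref{le:kernel}(c) reads
\[
k_n'(x,y)=-\frac{\rho_nr(x)}{p_{n-1}(y)}\,\partial_y\big[\chi\{P_{n-1}(y)\}\,k_n(x,y)\big].
\]
We integrate this by parts over $y\in W_n$. For $x\in W_n$, the result is
\begin{equation}\label{eq:parts}
h_n'(x)=-\rho_n\int_{W_n}\frac{r(x)}{r(y)}\,k_n(x,y)\,\ell_{n-1}'(y)\,dy+z_n(x).
\end{equation}
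The error $z_n$ collects the two boundary terms, the Lebesgue integral of $k_n'$ over $W_n^c$, and the integral of $k_n'$ against $F-\Leb$. By \eqref{eq:local} and \eqref{eq:F},
\[
s_n|z_n(x)|\le Ce^{-\kappa_1(R-|x-x_0|/s_n)}+Ce^{-R}.
\]
Taking $\delta\le\min(1,\kappa_1/2)$, we get $\|z_n\|_n^2\le CRe^{-2\delta R}$.

Put $g=\omega_n\ell_{n-1}'$. The inner product of $\ell_{n-1}'$ with the first term of \eqref{eq:parts} is
\[
-\rho_ns_n\iint_{W_n\times W_n}k_n(x,y)\,g(x)g(y)\,\frac{\omega_n(x)r(x)}{\omega_n(y)r(y)}\,dx\,dy .
\]
If the fraction is replaced by one, this is nonpositive by Lemma \ref{le:kernel}(a). The fraction differs from one by at most $\delta(3+t)e^{\delta(3+t)}$, where $t=|x-y|/s_n$. By \eqref{eq:local} and $2|g(x)g(y)|\le g(x)^2+g(y)^2$, the expression is therefore at most $C\delta\|\ell_{n-1}'\|_n^2$, with $C$ independent of $\delta$. Both $W_n$ and $\omega_n$ decrease with $n$, so
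\begin{equation}\label{eq:gain}
\|\ell_{n-1}'\|_n^2\le(s_n/s_{n-1})\,\mathcal E_{n-1}\le(1-b/n)\,\mathcal E_{n-1}.
\end{equation}
It follows that
\begin{equation}\label{eq:drift}
\langle\ell_{n-1}',h_n'\rangle_n\le C\delta\,\mathcal E_{n-1}+C\delta^{-1}Re^{-2\delta R}.
\end{equation}
We now fix $\delta$ so that $2C\delta\alpha_n\le b/(2n)$ for all $n$, with $C$ as in \eqref{eq:drift}.

On $W_n$, the increment $\Delta_n=\ell_n'-\ell_{n-1}'$ equals $\alpha_nk_n'(\cdot,Y_n)\{1+O(\gamma_n)\}$. Let $\Lambda_n=\lambda_n(x_0-Y_n)$. Then $\Lambda_n\le1/s_n$, $E\Lambda_n\le C$ and $\|k_n'(\cdot,Y_n)\|_n\le C_R\Lambda_n$. By \eqref{eq:gain},
\[
\mathcal E_n\le(1-b/n)\mathcal E_{n-1}+\Gamma_n,\qquad\Gamma_n=2\langle\ell_{n-1}',\Delta_n\rangle_n+\|\Delta_n\|_n^2 .
\]
By (i), $|\Gamma_n|\le C_R\alpha_n\Lambda_n$, and
\[
E(\Gamma_n\mid\mathcal F_{n-1})\le2\alpha_n\langle\ell_{n-1}',h_n'\rangle_n+C_R\alpha_n\gamma_n,\qquad E(\Gamma_n^2\mid\mathcal F_{n-1})\le C_R\alpha_n\gamma_n .
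\]
Let $\zeta_n=\Gamma_n-E(\Gamma_n\mid\mathcal F_{n-1})$ for $n\le T$, and $\zeta_n=0$ afterwards. For large $m$, \eqref{eq:drift} gives
\[
\mathcal E_n\le\Big(1-\frac b{2n}\Big)\mathcal E_{n-1}+\frac b{2n}\,\beta+\zeta_n,\qquad\beta=CRe^{-2\delta R}.
\]
The variances of the $\zeta_n$ sum to at most $C_R\sum_{n>m}\alpha_n\gamma_n$, which tends to zero. By Doob's inequality and \eqref{eq:barrier}, with high probability $\mathcal E_n\le2\beta$ for all $n\le T$. For large $R$ this proves (i). By Cauchy--Schwarz it also gives
\begin{equation}\label{eq:flat}
|\ell_n(x)-\ell_n(x_0)|\le C\sqrt R\,e^{-\delta\theta R}\qquad\text{for }|x-x_0|\le(1-\theta)Rs_n .
\end{equation}

\paragraph{Step 3: the level at $x_0$.}
By \eqref{eq:local} and \eqref{eq:F}, the increment $\ell_n(x_0)-\ell_{n-1}(x_0)$ has conditional mean $\alpha_n\{h_n(x_0)-1+O(\gamma_n)\}$ and conditional variance at most $C\alpha_n\gamma_n$. We compare $h_n(x_0)$ with
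\[
\int k_n(x_0,y)\,p_{n-1}(y)\,dy=1 .
\]
Replacing $F$ by $\Leb$ changes $h_n(x_0)$ by at most $Ce^{-R}$. The region $|y-x_0|>Rs_n/2$ then contributes at most $Ce^{-\kappa R}$ to each of the two integrals, by \eqref{eq:sep} and Lemma \ref{le:kernel}(b). On the remaining region \eqref{eq:flat} applies at time $n-1$. Hence, on the event of Step 2,
\[
|h_n(x_0)-e^{-\ell_{n-1}(x_0)}|\le Ce^{-\kappa R}+C\sqrt R\,e^{-\delta\theta R}.
\]
For large $R$ and $m$, the conditional mean of the increment therefore has the opposite sign to $\ell_{n-1}(x_0)$ whenever $|\ell_{n-1}(x_0)|\ge\epsilon/16$. It is also at most $\epsilon/16$ in absolute value. Apply Doob's inequality to the stopped martingale part, and \eqref{eq:barrier} to $\pm\ell_n(x_0)$ with threshold $\epsilon/8$. With high probability, $|\ell_n(x_0)|\le\epsilon/4$ for all $n\le T$. Together with \eqref{eq:flat}, for large $R$,
\begin{equation}\label{eq:inner}
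|\ell_n(x)|\le\epsilon/2\qquad\text{for }|x-x_0|\le(1-\theta)Rs_n .
\end{equation}

\paragraph{Step 4: the edge of the window.}
Put $i=\max\{m,\lfloor(1-\theta)^{1/b}n\rfloor\}$. Then $|\ell_i|\le\epsilon/2$ on $W_n$, because either $\ell_i\equiv0$, or $s_n\le(1-\theta)s_i$ and \eqref{eq:inner} applies. For large $m$ we have $\sum_{i<j\le n}\alpha_j\le C\theta$. Since $W_n\subset W_j$ for $j\le n$, \eqref{eq:local} gives
\[
-C\theta\le\ell_n(x)-\ell_i(x)\le C\sum_{i<j\le n}\alpha_j\lambda_j(x-Y_j),\qquad x\in W_n .
\]
The last sum is defined for all $n>m$ without reference to $T$. Its terms are independent and lie in $[0,C\gamma_n]$, and its mean is at most $C\theta$ by \eqref{eq:F}. By Chernoff's bound, it exceeds $2C\theta$ with probability at most $\exp(-\kappa\theta n^{1-b})$. It changes by a factor of at most $e^{\kappa_1}$ when $x$ moves by at most $s_n$.

Take a union bound over a grid of at most $2R+2$ points in $W_n$ and over $n>m$. With high probability, $|\ell_n-\ell_i|\le C\theta$ on $W_n$ for all $n\le T$. Here $C$ does not depend on $R$, so we may choose $\theta$ beforehand with $C\theta\le\epsilon/2$. This proves (ii).

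\paragraph{Step 5: anchored intervals.}
If $n\le2m$, then (iii) follows from \eqref{eq:lower} when $\kappa_0$ is small. If $|I|\le Rs_n$, it follows from (ii). Suppose then that $n>2m$ and $|I|>Rs_n$.

With high probability, for all $n>2m$ and all anchored $I$ with $|I|\ge s_n$,
\[
\#\{j\in(n/2,n]:Y_j\in I\}\ge n|I|/(8M).
\]
Indeed, it suffices that the count be at least half its mean for the $O(\log n)$ anchored intervals of lengths $s_n,2s_n,4s_n,\ldots$. By \eqref{eq:hyp} and Chernoff's bound, each of these events fails with probability at most $\exp(-\kappa n^{1-b})$.

For $j\in(n/2,n]$, condition (iii) at time $j-1$ gives $P_{j-1}(I)\ge\kappa_0Rs_n\ge\sigma_j$ when $R$ is large. For large $m$, Lemma \ref{le:kernel}(d) applies with $u_0=P_{j-1}(x_0)$, so
\[
P_j(I)\ge(1-\alpha_j)P_{j-1}(I)+\phi(2)\,\alpha_j\one(Y_j\in I).
\]
By \eqref{eq:lower}, $P_n(I)\ge\kappa_2|I|$, where $\kappa_2$ depends only on $M$, $A$ and the weights. In particular it does not depend on $\kappa_0$, so we may take $\kappa_0\le\kappa_2$ from the start. This proves (iii), and hence the proposition. \qed

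\subsection{Theorem \ref{th:main}}

Let $0<\epsilon\le1/2$ and $M=1/\epsilon$. Take $\eta\le\epsilon$ and $m_0$ from Proposition \ref{pr:stability}. By Proposition \ref{pr:recurrence}, there are a set $J$ and arbitrarily large $m\ge m_0$ such that
\[
\int_{J^c}f_0\le\epsilon,\qquad EX\le\epsilon\eta,\qquad\text{where }X=|P_m-F_0|(J).
\]
Condition on $\mathcal F_m$. Let $F$ and $J'$ be the images of $F_0$ and $J$ under $y\mapsto P_m(y)$. Call $y\in J$ \emph{good} if $|f_0(y)/p_m(y)-1|\le\epsilon$ and $x_0=P_m(y)$ satisfies the hypotheses of Proposition \ref{pr:stability}.

We bound the $f_0$-mass of the points that are not good. The points of $J$ with $|f_0/p_m-1|>\epsilon$ have mass at most $2X/\epsilon$. By \eqref{eq:HL}, the bound $|I|\le MF(I)$ fails only for a set of $x_0$ of $F$-measure at most $2\epsilon$, and $f_0\,dy\le F_0$. At the remaining points of $J$ we have $f_0\le2p_m$, so for the other hypotheses it is enough to bound the Lebesgue measure of the exceptional $x_0\in J'$:
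\begin{itemize}
\item the set $x_0\notin[1/M,1-1/M]$ has measure at most $2\epsilon$;
\item the bound $F(I)\le M|I|$ fails on a set of measure at most $2\epsilon$, by \eqref{eq:HL};
\item the points within $m^{-b/2}$ of $\partial J'$ have measure at most $\epsilon$ for large $m$;
\item among the other points, the second condition in \eqref{eq:hyp} fails on a set of measure at most $2X/\eta$, by \eqref{eq:HL} applied to the restriction of $|F-\Leb|$ to $J'$.
\end{itemize}
So the expected $f_0$-mass of the points that are not good is at most $C\epsilon$, with $C$ absolute.

At a good point, Proposition \ref{pr:stability} and Appendix \ref{app:reduction} give $\sup_{n\ge m}|\log\{p_n(y)/p_m(y)\}|\le\epsilon$ with conditional probability at least $1-\epsilon$. Therefore
\[
\int_{\{f_0>0\}}f_0(y)\,\Pr\left\{\limsup_n\left|\log\frac{p_n(y)}{f_0(y)}\right|>3\epsilon\right\}dy\le C\epsilon .
\]
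Letting $\epsilon\to0$ and using Fubini's theorem proves (a). Part (b) follows by dominated convergence, since $d_{TV}(P_n,F_0)=1-\int\min(p_n,f_0)$. If $F_s=0$, then $H^2(p_n,f_0)\le d_{TV}(P_n,F_0)=\frac12\int|p_n-f_0|$, which gives the last assertion. \qed

\subsection{Theorem \ref{th:posterior}}

All expectations are under predictive resampling, given $Y_{1:n}$. Put $\bar c_i=1-\alpha_i+\alpha_ic_{\rho_i}$ and $\iota_i=\iint\bar c_i\log\bar c_i$. By \eqref{eq:copula}, $c_\rho(u,v)\le\sigma^{-1}e^{z^2/2}$, so
\[
\iint c_\rho^{3/2}\le\sigma^{-1/2}\int e^{z^2/4}\phi(z)\,dz=\sqrt{2/\sigma}.
\]
Since $x\log x-x+1\le C|x-1|^{3/2}$ for $x\ge0$, we get
\[
\iota_i\le C\alpha_i^{3/2}\sigma_i^{-1/2}\le C\,i^{-1-(1-b)/2}.
\]
For $i>N\ge n$, the variable $P_{i-1}(Y_i)$ is uniform given $\mathcal F_{i-1}$. As $\bar c_i$ has uniform marginals,
\[
E\Big(\int p_i\log\frac{p_i}{p_N}\,\Big|\,\mathcal F_{i-1}\Big)=\int p_{i-1}\log\frac{p_{i-1}}{p_N}+\iota_i .
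\]
Summing and applying Pinsker's inequality gives $E\|p_{N'}-p_N\|_1^2\le CN^{-(1-b)/2}$ for all $N'>N$.

Thus $p_N$ converges in $L_1$ of the product space to a limit $p_\infty$, which is almost surely a probability density. Each $p_N(y)$ is a nonnegative martingale, so the convergence also holds almost everywhere. Scheff\'e's lemma then gives $\|p_N-p_\infty\|_1\to0$ almost surely. Taking $N=n$, we have $E\|p_\infty-p_n\|_1^2\le Cn^{-(1-b)/2}$ for every observed sample. Markov's inequality and Theorem \ref{th:main}(b) complete the proof. \qed

\subsection{Theorem \ref{th:sharp}}

Let $B_j=\{y:k_j(y,Y_j)\ge1/(2\sigma_j)\}$. In the notation of \eqref{eq:copula}, this set contains all points with $|z-\rho_jw|\le\sigma_j$. Hence $\int_{B_j}k_j(y,Y_j)p_{j-1}(y)\,dy\ge1/2$. Since $b\ge1$, there is $\gamma>0$ with $\alpha_j/(2\sigma_j)\ge\gamma$ for all $j$.

For $\theta>0$, put
\[
n'=\lfloor(1+\theta)n\rfloor,\qquad B=\bigcup_{n<j\le n'}B_j,\qquad\pi_n=\prod_{n<j\le n'}(1-\alpha_j)\ge1-A\theta .
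\]
Fix $\theta$ so small that $(1-A\theta)(1+\gamma)\ge1+\gamma/2$. On $B$ we have $p_{n'}\ge\pi_n(1+\gamma)p_n\ge(1+\gamma/2)p_n$. Also $P_{n'}(B)\ge\frac12\pi_n\sum_{n<j\le n'}\alpha_j\ge\kappa\theta$ for large $n$. Therefore
\[
P_{n'}(B)-P_n(B)\ge\frac{\gamma}{2+\gamma}\,\kappa\theta
\]
for all large $n$, so $p_n$ is not a Cauchy sequence in $L_1$. \qed

\end{document}
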